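\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Loss}{\mathcal{L}}

\begin{document}
\title{Trust in Public Announcement: How Long Rational Validators Can Prevent System Losses in Optimistic Blockchain Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Long Rational Validators Can Prevent System Losses}
\institute{}
\maketitle

\begin{abstract}
In an announcement game, a claim is accepted unless a validator pays to check it and objects. In the one-block game behind Optimistic Rollups, the equilibrium system loss stays bounded however large the value $Z$ of a theft is. We show that this guarantee expires when one aggregator serves for many blocks and is honest with probability $\mu\in(0,1)$. We assume that all validators are rational and together have at most $W$ at stake, that a check costs $C$ and is unobservable when it finds nothing, and that a theft ends the game.

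We find the exact minimum loss over all equilibria of all fraud-proof mechanisms, in which a block is valid or invalid and a detected invalid block removes the aggregator. The number of validators, their payment rules, the messages and the secret randomness are arbitrary. Without discounting, the minimum is zero up to an explicit number of blocks, about $(W/C)\ln(1/\mu)$ for large $Z$ and $W/C$. Beyond that number, a dishonest aggregator steals with probability one in every equilibrium. With discounting, the minimum over a long horizon is linear in $Z$. If the honest aggregator publishes his work, attention tests also have a finite lifetime, which we bound almost tightly. We also treat aggregators who become corrupt over time and designers who do not know $\mu$.
\end{abstract}

\section{Introduction}
Many institutions accept a public claim once a period for objections has passed in silence. Usually the same party makes such claims again and again: a contractor files reports, an oracle posts prices, an operator posts the state of a ledger. Those who might object are paid for the errors they find. They keep looking only while they think an error likely enough, and every claim that survives their scrutiny makes an error look less likely.

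Optimistic Rollups are a prominent example. Transactions are executed on Layer 2, and their result is announced on Layer 1, which cannot afford to recompute it. There are two roles:
\begin{itemize}
\item \textbf{Aggregator}: he announces the blocks. If an invalid block is finalized, he steals an amount $Z$, which may be everything the rollup holds.
\item \textbf{Validator}: she either verifies a block at cost $C$, and challenges it if it is invalid, or free-rides.
\end{itemize}
Liu and Zeng~\cite{LZ} study this game for one block and ask how to reduce the \emph{system loss}, the expected value stolen. With one validator who mixes between verifying and free-riding, they obtain
\begin{equation}\label{eq:LZ}
\frac{C}{\delta S-T}\cdot\frac{(S+B)Z}{S+Z},
\end{equation}
where $S$ is the aggregator's deposit, $\delta S$ is the bounty, and $B$ and $T$ are the ordinary rewards. This is bounded as $Z\to\infty$. It suggests that modest deposits and purely rational validators can protect any amount of money.

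That analysis treats the aggregator as known to be willing to steal. We allow him to be honest with probability $\mu$, let him serve for $N$ blocks, and optimize over the whole mechanism. The validators together have at most $W$ at stake. Their checks are paid for by the chance of catching a dishonest aggregator, and each clean check uses up part of that chance. We determine how far a designer can stretch it.

Under the assumptions of Section~\ref{sec:model}, our contributions are the following.
\begin{enumerate}
\item We compute the exact minimum system loss over all fraud-proof mechanisms and all their equilibria (Theorem~\ref{thm:main}). For fixed $W$, it does not depend on the number or the patience of the validators. Without discounting it jumps from $0$ to $(1-\mu)Z$, the loss with no validators at all, when $N$ exceeds
\[
N^*=\frac{\ln(1/\mu)}{\ln\!\big(1+\frac{Z-B}{Z+S}\cdot\frac{C}{W-C}\big)}.
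\]
\item We extend the impossibility to attention tests, provided the honest aggregator publishes his work. Without discounting, tests whose findings are public lengthen the lifetime by a factor of at most $W/(W-C)$ (Theorem~\ref{thm:public}). Secret findings can multiply it by about the number of validators, if these are myopic, and by no more (Theorem~\ref{thm:all} and Proposition~\ref{prop:secret}).
\item For fraud-proof mechanisms without discounting, we find the rate at which honest aggregators must become corrupt for security to last indefinitely (Theorem~\ref{thm:corrupt}).
\item We show that, in the worst case over $\mu$, the loss plus the amount at stake is at best of order $\sqrt{\bar CZ}$ for large $Z$, where $\bar C$ is the present cost of verifying every block (Theorem~\ref{thm:prior}). The lower bound needs public findings or validators at least as patient as the aggregator.
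\end{enumerate}

\section{Related Works}
Optimistic systems such as Arbitrum~\cite{Arb} are safe if one validator checks every block. Luu et al.~\cite{Luu} pointed out that a rational validator may not do so, and called this the verifier's dilemma. Li~\cite{Li}, Landis~\cite{Landis}, Mamageishvili and Felten~\cite{MF}, and Liu and Zeng~\cite{LZ} compute mixed equilibria of particular one-block games. Felten~\cite{Felten} observed that an asserter who is known to cheat rarely enough is never checked. Proposed remedies pay for attention itself, through forced errors~\cite{Truebit}, attention challenges~\cite{MF,RAT}, proofs of diligence~\cite{PoD}, or flags combined with peer prediction~\cite{Zhao}. They rely on the validator being unable to obtain a trustworthy answer without working for it. Anchuri et al.~\cite{Anchuri} note that the two schemes they study do not exclude sharing of the execution trace cryptographically.

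Building trust in order to betray it is a classical theme in game theory~\cite{KW,Sobel}. The quantity $\ln\mu/\ln(1-\beta)$ below is the bound of Fudenberg and Levine~\cite{FL} on how often a Bayesian observer can expect a deviation that does not come. Our Theorem~\ref{thm:plain} is a direct use of their reasoning. Liu~\cite{QLiu} studies reputation when information is costly. Lukyanov~\cite{Lukyanov} studies a given inspection game in which clean audits raise a firm's reputation for compliance, and surveys related auditing models. Strulovici~\cite{Strulovici} proves an impossibility for arbitrary incentives, which is driven by a limited supply of evidence about a single fact. Our optimal mechanism takes from Rahman~\cite{Rahman} the device of secretly asking the monitored party to misbehave. It leaves the validator just willing to act, as in Bayesian persuasion~\cite{KG}.

Among recent blockchain papers, the closest is that of Shang et al.~\cite{Shang}. They study a repeated verification game with an honest type, but their protocol commits to an audit rate with a positive floor. We ask whether rational validators can be made to supply such a floor. To our knowledge, earlier work gives neither a lifetime bound that holds across mechanisms nor the optimal loss. The new steps are an incentive bound that survives arbitrary dynamic payments and private communication, and a matching construction.

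\section{Model}\label{sec:model}
There are $N$ rounds, one aggregator and $n$ validators. The aggregator is \emph{honest} with probability $\mu\in(0,1)$ and \emph{dishonest} otherwise, and only he knows which. We write $\Prb_H$ and $\Prb_D$ for probabilities conditional on the two types.

\subsection{Parameters}
Table~\ref{tab:notation} lists the parameters. Where possible we keep the notation of~\cite{LZ}.

\begin{table}
\centering
\caption{Parameters of the repeated game}\label{tab:notation}
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\
\hline
$Z$ & Value of a theft\\
$S\ge0$ & Deposit of the aggregator\\
$B\in[0,Z)$ & Value of the rewards that the aggregator gives up by leaving\\
$C>0$ & Cost of one verification\\
$W>C$ & The pot, which bounds what all validators have at stake\\
$\gamma\in(0,1]$ & Discount factor of the aggregator and of the system\\
$\rho\in[0,1]$ & Discount factor of the validators\\
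\hline
\end{tabular}
\end{table}

\begin{definition}
Let $d_t=\gamma^{t-1}$ and $g_t(u)=\max\{0,1-u/d_t\}$, and let
\[
\alpha=\frac{Z-B}{Z+S},\quad \beta=\frac CW,\quad \kappa=\frac{\alpha\beta}{1-\beta},\quad
\tau=\frac{\ln\mu}{\ln(1-\beta)},\quad N^*=\frac{\ln(1/\mu)}{\ln(1+\kappa)}.
\]
\end{definition}
For $W=\delta S-T$, the numbers $\alpha$ and $\beta$ are the probabilities of verification and attack behind Eq.~(\ref{eq:LZ}). Since $\tau=\ln(1/\mu)/\ln(1+\kappa/\alpha)$, concavity of the logarithm gives $\alpha N^*\le\tau\le N^*$.

\subsection{Mechanisms}
Every round contains three steps.
\begin{enumerate}
\item The aggregator makes an announcement and privately chooses its \emph{status}. A \emph{true} announcement is a valid block together with accurate data. A \emph{fraud} is an invalid block. Some mechanisms also allow a \emph{bluff}, which is a valid block with inaccurate side data, such as a wrong answer to an attention test. Frauds and bluffs are \emph{lies}.
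\item Each validator may \emph{verify} the current announcement once. She pays $C$ and learns its status.
\item The mechanism either finalizes the block or \emph{dismisses} the aggregator, and it makes payments. A finalized fraud is a \emph{theft}. A theft or a dismissal ends the game.
\end{enumerate}
A \emph{mechanism} is any finite extensive game with perfect recall that is built around these steps and satisfies the three assumptions below. It may use public and private messages, secret coins and memory, and it may let the validators act in any order. It prescribes a strategy for the honest aggregator, whose announcements are always true. The dishonest aggregator has the same moves and signals, except that he may lie. He may choose fraud in any round, whatever his other moves are.

\begin{assumption}[Optimism]\label{as:opt}
(a) Until somebody verifies an announcement, its status has no influence on the play of its round, including the closing decision and any fine.
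(b) Verifying a true announcement has no effect except that the verifier pays $C$ and learns that it is true. Neither the other players nor the mechanism observe it, and she gains no new moves.
\end{assumption}

Part (a) excludes validity proofs. It also excludes winning a challenge without verifying, as does the multi-validator model of~\cite{LZ}. Part (b) holds in the usual game, where validity is all there is to learn. Section~\ref{sec:attention} explains what it means for attention tests. Verifying a lie may have arbitrary consequences.

\begin{assumption}[Liveness]\label{as:live}
The honest aggregator is never dismissed.
\end{assumption}

Let $\pi_{i,t}$ be the payment, of either sign, to validator $i$ in round $t$. It includes any loss she suffers from a theft. Let $\chi_{i,t}$ indicate that she verifies in round $t$. Both are zero after the game ends, and $0^0=1$.

\begin{assumption}[Bounded pot]\label{as:pot}
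There are constants $V_1,\dots,V_n$ such that, in every play that reaches round $t$,
\[
Y_{i,t}:=V_i+\sum_{s\ge t}\rho^{s-t}\pi_{i,s}\ \ge 0\ \text{ for all } i,
\qquad\text{and}\qquad \sum_i Y_{i,t}\le W .
\]
\end{assumption}

Thus $V_i$ is the most that validator $i$ can lose, and $W$ covers all these amounts plus the present value of the rewards. The rewards may be subsidized. For myopic validators ($\rho=0$), the assumption limits each round separately and does not limit total spending.

\begin{definition}
A mechanism is \emph{public} if at the start of each round all players know whether some lie has been verified earlier. It is a \emph{fraud-proof mechanism} if it has no bluffs and every round in which a fraud is verified ends in dismissal.
\end{definition}
Fraud-proof mechanisms, named after the proofs that challengers submit, are public. They use the technology of~\cite{LZ}, where a verifier challenges every invalid block she sees, and leave all other rules to the designer.

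\subsection{Payoffs and Equilibrium}
The dishonest aggregator's payoff is measured relative to serving all $N$ rounds, which gives $0$. A theft in round $t$ gives $d_t(Z-B)$. A dismissal in round $t$ gives $-d_tF$, where the mechanism chooses the fine $F\in[0,S+B]$, possibly depending on the history. For $\gamma=1$ and the full fine, adding $B$ recovers the payoffs $B$, $Z$ and $-S$ of~\cite{LZ}.

A strategy profile is an \emph{equilibrium} if the dishonest aggregator maximizes his expected payoff and, for every $t$, no validator $i$ can raise
$\E\sum_{s\ge t}\rho^{s-t}(\pi_{i,s}-C\chi_{i,s})$
by changing her behavior from round $t$ on. For $\rho>0$ this is Bayesian Nash equilibrium, so our lower bounds also hold for its refinements. The \emph{system loss} is
\[
\Loss=(1-\mu)\,u\,Z,\qquad\text{where}\quad u=\sum_{t=1}^N d_t\,\Prb_D(\text{theft in round }t)\in[0,1].
\]
For $\gamma=1$, the number $u$ is the probability that a dishonest aggregator steals.

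\section{Equilibrium Analysis}
We first examine the simplest mechanism, and then optimize over all fraud-proof mechanisms. Complete proofs of all statements are in the Appendix.

\subsection{One validator}
The \emph{plain mechanism} has one validator, a fixed fine $F$, no messages and no bluffs. Each round is played as in Table~\ref{tab:plain}. For $F=S+B$ and $W=\delta S-T$, this is the game behind Eq.~(\ref{eq:LZ}) with $B$ and $T$ subtracted.

\begin{table}
\centering
\caption{Round $t$ of the plain mechanism. Each entry gives the outcome for the aggregator and the validator's payoff in that round.}\label{tab:plain}
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|c|c|}
\hline
 & True & Fraud\\
\hline
Free-ride & (play continues, $0$) & $(d_t(Z-B),\ 0)$\\
Verify & (play continues, $-C$) & $(-d_tF,\ W-C)$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:plain}
Let $w=0$ if $N<\tau$, and $w=\gamma^{\lceil\tau\rceil-1}$ otherwise. Every equilibrium of the plain mechanism satisfies
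\[
u\le w+\frac{F}{Z-B+F}.
\]
In particular, if $N<\tau$, then $\Loss=0$ for $F=0$ and $\Loss\le S+B$ for $F=S+B$.
\end{theorem}

\begin{proof}[Sketch]
A fraud can succeed only in a round where its conditional probability is at most $\beta$. Fewer than $\tau$ such rounds cannot hold the whole mass $1-\mu$ of dishonest aggregators.
\end{proof}

So the bounded loss of the one-block game persists over fewer than $\tau$ blocks. We next ask whether better rules can make it last longer.

\subsection{Extension to $n$ validators and arbitrary rules}
Two lemmas hold in every equilibrium of every mechanism. The first says that verification has to be paid for by the discovery of lies.

\begin{lemma}\label{lem:pay}
Fix a validator $i$. Let $\psi$ be a random round that is played, or $\infty$, such that she verifies no lie before round $\psi$. Let $M_0=0,M_1,\dots,M_N$ be random weights. Suppose that, whenever round $t$ is played, $(M_t-\rho M_{t-1})\ind\{\psi\ge t\}$ is nonnegative and known to her at the start of that round. Then
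\[
C\,\E\Big[\sum_{t\le\psi}M_t\chi_{i,t}\Big]\ \le\ \E\big[M_\psi Y_{i,\psi};\ \psi<\infty\big].
\]
\end{lemma}

The second says how much verification is needed for deterrence. Let $X_t$ be the event that somebody verifies in round $t$, and let $h_t=\Prb_H(X_t)$. Let $Q_t$ be the event that round $t$ ends in dismissal although nobody verifies in it.

\begin{lemma}\label{lem:deter}
(a) For every $t$ we have $h_t\ge\alpha g_t(u)$.

(b) Let $A$ be an event on which round $t$ is played and which the dishonest aggregator knows once he has drawn the status for that round. Then
\[
\Prb_D(A\cap X_t)\ \ge\ \alpha\,\Prb_D(A\setminus Q_t,\ \text{no theft ever occurs}).
\]
\end{lemma}

By part (b), a dishonest aggregator who is never going to steal must still be watched, and this uses up the same resource as watching an honest one.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $u^*$ be the least $u\in[0,1]$ such that
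\begin{equation}\label{eq:main}
\mu\,\kappa\sum_{t=1}^N(1+\kappa)^{t-1}g_t(u)\ \le\ (1-\mu)(1-u).
\end{equation}
For all $n\ge1$ and $\rho\in[0,1]$, every equilibrium of every fraud-proof mechanism has $\Loss\ge(1-\mu)u^*Z$. Some fraud-proof mechanism that pays only one validator has an equilibrium with $\Loss=(1-\mu)u^*Z$.
\end{theorem}

The number $u^*$ exists because both sides of (\ref{eq:main}) are continuous and vanish at $u=1$.

\begin{proof}[Sketch]
Sum Lemma~\ref{lem:pay} over the validators with weights $(1+\kappa)^{t-1}$, and bound the verification probabilities by Lemma~\ref{lem:deter}. The terms that belong to the dishonest aggregator telescope, which leaves (\ref{eq:main}). The optimal mechanism lets the aggregator confess in secret. With probability $u^*$ it concedes the theft. Otherwise it eventually releases him without a fine, and uses him to post one fraud for the validator to catch. The time of that fraud is drawn so that she is always exactly willing to verify when asked.
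\end{proof}

\begin{corollary}[All or nothing]\label{cor:01}
Let $\gamma=1$. If $N\le N^*$, some fraud-proof mechanism has an equilibrium with zero loss. If $N>N^*$, then in every equilibrium of every fraud-proof mechanism the dishonest aggregator steals with probability one.
\end{corollary}

\begin{proof}
For $\gamma=1$, inequality (\ref{eq:main}) reads $\big(\mu(1+\kappa)^N-1\big)(1-u)\le0$. \qed
\end{proof}

The optimal equilibrium relies on indifferent players following recommendations. Theorem~\ref{thm:plain} needs no such selection, and it covers all $N<\tau$, where $\tau\ge\alpha N^*$. So the threshold is nearly the same for the best and the worst equilibrium when $Z$ is large.

As an illustration, take $C=1$, $W=S=10^6$, $Z=10^9$ and $B=0$, close to the figures in~\cite{MF}, with one block per hour. For $\mu=1/2$ the lifetime is about $79$ years. For $\mu=0.99$ it is about $10^4$ blocks, or $14$ months. Over a slightly longer term the undiscounted loss is $10^7$, whereas Eq.~(\ref{eq:LZ}) gives about $1$ per block. The more trusted aggregator has the shorter safe term.

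Discounting smooths the jump, because the aggregator dislikes waiting.

\begin{lemma}\label{lem:sum}
Suppose that $u\in[0,1]$ and $\sum_{t=1}^N g_t(u)\le x$. If $\gamma=1$, then $u\ge1-x/N$. If $\gamma=e^{-r}<1$ and $N\ge x+1/r$, then $u\ge\gamma^x/e$.
\end{lemma}

\begin{corollary}\label{cor:disc}
If $\gamma=e^{-r}<1$ and $N\ge N^*+1/r$, then $\gamma^{N^*}/e\le u^*\le\gamma^{\lfloor N^*\rfloor}$.
\end{corollary}

Here $\gamma^{N^*}=\mu^{r/\ln(1+\kappa)}$. For large $Z$ and $W/C$ the exponent is about $rW/C$, the interest on the pot divided by the cost of verification. As $Z\to\infty$ we have $N^*\to\tau$. The optimal loss over a long horizon is therefore linear in $Z$, and in this limit the plain mechanism is within a factor $e/\gamma$ of it.

\section{Attention Tests}\label{sec:attention}
An attention test asks validators for something that verification reveals, such as an execution trace, a flag, or the position of a forced error. The aggregator knows these answers. Assumption~\ref{as:opt}(b) now means that the honest aggregator \emph{publishes his work}, so that a validator who takes a true announcement on trust passes every test. The cost $C$ is what she saves by doing so. A dishonest aggregator can trap her with a bluff.

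This is a substantive assumption. In this section $\mu$ is the probability of an aggregator who is both honest and open, and the results say nothing when that probability is zero. They also do not cover tests that a trusted party plants without the aggregator's knowledge.

\begin{theorem}\label{thm:public}
Let $\gamma=1$, and take any equilibrium of a public mechanism, with any $n$ and $\rho$. Let $u'$ be the probability that the dishonest aggregator has a lie verified and steals nevertheless. Then
\[
\big(\mu-(1-\alpha\beta)^N\big)(1-u)\le(1-\mu)u'
\qquad\text{and}\qquad
u\ge1-\frac{1-\mu}{\mu\alpha\beta N}.
\]
In particular, if $N>N^*/(1-\beta)$, then $u\ge\mu-(1-\alpha\beta)^N>0$, and $u=1$ if $u'=0$.
\end{theorem}

A mechanism may also hide what one validator finds from the others. Each validator still learns from her own checks.

\begin{theorem}\label{thm:all}
In every equilibrium of every mechanism, the number $K_i$ of announcements verified by validator $i$ satisfies
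\[
\E_H\big[(1-\beta)^{-K_i}\big]\le\frac1\mu,\qquad\text{and hence}\qquad \E_H[K_i]\le\tau .
\]
Consequently $u\ge1-n\tau/(\alpha N)$ if $\gamma=1$. If $\gamma=e^{-r}<1$ and $N\ge n\tau/\alpha+1/r$, then $u\ge\gamma^{n\tau/\alpha}/e$.
\end{theorem}

The bound on $K_i$ is independent of $N$, and its proof does not use the aggregator's payoffs. In particular, a fixed set of rational validators cannot be made to check an honest aggregator at a positive long-run rate. The factor $n$ in the theorem is needed.

\begin{proposition}\label{prop:secret}
If $\rho=0$ and $N\le n\lfloor\tau\rfloor$, some mechanism with bluffs and private findings has an equilibrium with zero loss.
\end{proposition}

For myopic validators and $\gamma=1$, the longest term without loss over all mechanisms thus lies between $n\lfloor\tau\rfloor$ and $n\tau/\alpha$. For $\mu=0$ the same construction works with one validator and every $N$. It is the possibility of honesty that creates the limit.

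\section{Corruptible Aggregators}
Unobserved changes of type can keep doubt alive~\cite{MS}. Suppose that between consecutive rounds an honest aggregator becomes dishonest with probability $\epsilon\in(0,1)$, independently of the play and unseen by the others. From then on he maximizes his payoff. Let $\mu_t=\mu(1-\epsilon)^{t-1}$ be the probability that he is honest in round $t$.

\begin{theorem}\label{thm:corrupt}
Let $\gamma=1$.

(a) If $\mu_t(1+\kappa)^t\le1$ for $1\le t\le N$, some fraud-proof mechanism has an equilibrium with zero loss.

(b) If $\epsilon<\kappa/(1+\kappa)$ and $\mu_N(1+\kappa)^N>1$, then in every equilibrium of every fraud-proof mechanism an aggregator who is ever dishonest steals with probability one.
\end{theorem}

Hence, if $N^*\ge1$, fraud-proof mechanisms can avoid loss over every horizon exactly when $\epsilon\ge\kappa/(1+\kappa)$. A smaller risk of corruption only postpones the failure.

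\section{Unknown Prior}
A designer rarely knows what the validators believe. We return to permanent types and take the worst case over $\mu$. Let $\bar C=C\sum_{t=1}^Nd_t$.

\begin{theorem}\label{thm:prior}
(a) For every $\mu$, every equilibrium of the plain mechanism with $F=0$ has $\Loss\le Z\bar C/W$.

(b) Let $\alpha\ge1/2$ and $1-\mu=\min\{1/2,\ \bar C/(20W)\}$. If the mechanism is public or $\rho\ge\gamma$, every equilibrium has $\Loss\ge Z\min\{1/8,\ \bar C/(80W)\}$.
\end{theorem}

Part (b) holds even if the mechanism is designed for that prior. Now let $Z>\bar C$ and $\alpha\ge1/2$, and charge the designer for the pot as well as for the loss. Choosing $W=\sqrt{\bar CZ}$ in (a) gives $\Loss+W\le2\sqrt{\bar CZ}$ for every prior. For any $W$ and any mechanism covered by (b), the arithmetic--geometric mean inequality gives $\Loss+W\ge\sqrt{\bar CZ}/8$ at some prior. The worst-case cost of security therefore grows as the square root of the value secured.

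\section{Suggestion}
These results suggest the following for a system that relies on rational validators. Our positive results consider only unilateral deviations, so resistance to collusion has to be checked separately.

\subsubsection{Limit the aggregator's term} If each term is a separate game shorter than $\tau$, with an independently drawn aggregator, Theorem~\ref{thm:plain} applies to every term. This calls for identity checks, since an anonymous aggregator could succeed himself.

\subsubsection{Scale $W$ with the term} The condition $N\le N^*$ is equivalent to $W\ge C+\alpha C/(\mu^{-1/N}-1)$. For large $N$ this is about $\alpha CN/\ln(1/\mu)$. Longer terms and better reputations both need a larger pot.

\subsubsection{Do not rely on $n$ alone} For a fixed pot, more validators do not improve the best fraud-proof mechanism. In Proposition~\ref{prop:secret} they help because each is kept unaware of what the others found.

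\subsubsection{Add another source of checking} Theorem~\ref{thm:all} shows that, with a fixed pot and a fixed set of validators, avoiding loss over arbitrarily long terms needs something outside our assumptions. Examples are validity proofs, trusted tests, and a validator who checks regardless of profit.

\section*{Appendix}
Whenever we compare a deviation with the equilibrium, we run both plays with the same random coins. Events always refer to the equilibrium play.

\subsubsection{The proof of Theorem~\ref{thm:plain}}
\begin{proof}
The game ends at the first fraud, whether or not it is verified, and nobody learns anything else before then. So the dishonest aggregator in effect chooses the round of his fraud, or chooses never to commit one. Independently, the validator chooses the set of rounds in which she verifies.

Let $a_t$ be the probability of a fraud in round $t$, given that the round is played and averaged over both types. Every round is played with probability at least $\mu$. Verifying in round $t$ gains $a_tW-C$ and has no later effect. Hence she verifies with probability one if $a_t>\beta$. Her best responses do not depend on $\rho$, so equilibria exist by Nash's theorem.

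Let $U$ be the dishonest aggregator's payoff, and suppose that $U>w(Z-B)$. Each of his choices that has positive probability yields $U>0$. So he commits a fraud with probability one, and only in rounds with $a_t\le\beta$. By the definition of $w$, he does so only in rounds $t\le k:=\min\{N,\lceil\tau\rceil-1\}$. In all other rounds $a_t=0$. As $k<\tau$,
\[
\mu=\prod_{t=1}^k(1-a_t)\ge(1-\beta)^k>\mu,
\]
a contradiction. Thus $U\le w(Z-B)$.

The discounted probability of dismissal is at most $1-u$, so $U\ge u(Z-B)-(1-u)F$. The two bounds on $U$ give the inequality. For $w=0$ and $F=S+B$ it yields $\Loss\le Z(S+B)/(Z+S)\le S+B$. \qed
\end{proof}

\subsubsection{The proof of Lemma~\ref{lem:pay}}
\begin{proof}
Put
\[
\xi_s=Y_{i,s}\ind\{s=\psi\}-C\chi_{i,s}\ind\{s\le\psi\},\qquad
\Xi_t=\sum_{s\ge t}\rho^{s-t}\xi_s .
\]
Then $\Xi_t=0$ if $\psi<t$ or if round $t$ is not played. Let $c_t=(M_t-\rho M_{t-1})\ind\{\psi\ge t\}$ when round $t$ is played, and $c_t=0$ otherwise.

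Fix $t$ and a value $c>0$. Validator $i$ recognizes the event $I=\{c_t=c\}$ at the start of round $t$, and $\psi\ge t$ on $I$. Let her deviate on $I$ as follows. She never verifies again. Whenever her strategy calls for a verification, she continues as if it had shown a true announcement. If her observations ever contradict this pretense, she plays arbitrarily without verifying.

All verifications that she skips before round $\psi$ concern true announcements. By Assumption~\ref{as:opt}(b), the two plays otherwise agree until round $\psi$ begins, and they agree throughout if $\psi=\infty$. So the payments before round $\psi$ are equal. If $\psi<\infty$, both plays reach round $\psi$. Her discounted payments from then on are $Y_{i,\psi}-V_i$ in equilibrium and at least $-V_i$ after the deviation. She saves at least $C\sum_{t\le s\le\psi}\rho^{s-t}\chi_{i,s}$. The deviation therefore gains at least $-\Xi_t$ on $I$, which shows that $\E[\Xi_t;I]\ge0$.

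Summing over the finitely many values of $c$, with weight $c$, gives $\E[c_t\Xi_t]\ge0$. Since $\sum_{t\le s}(M_t-\rho M_{t-1})\rho^{s-t}=M_s$, we have $\sum_tc_t\Xi_t=\sum_sM_s\xi_s$. Taking expectations proves the lemma. \qed
\end{proof}

We record a consequence. Let $\phi$ be the first round in which anybody verifies a lie, with $\phi=\infty$ if there is none. Define
\[
v_t=\Prb_D(X_t,\ \phi\ge t),\qquad e_t=\Prb_D(\phi=t).
\]
Lemma~\ref{lem:pay} applies to every validator with $\psi=\phi$ in either of two cases:
\begin{itemize}
\item[(i)] the mechanism is public, and the weights are deterministic, nonnegative and nondecreasing;
\item[(ii)] the mechanism is arbitrary and $M_t=\rho^{t-1}$ for $t\ge1$, so that $M_t-\rho M_{t-1}=0$ for $t\ge2$.
\end{itemize}
Sum the lemma over $i$. Use $\sum_i\chi_{i,t}\ge\ind_{X_t}$, $\sum_iY_{i,\phi}\le W$, and the fact that $\phi=\infty$ for the honest type. After division by $W$, both cases give
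\begin{equation}\label{eq:budget}
\sum_{t=1}^NM_t\big[\mu\beta h_t+(1-\mu)(\beta v_t-e_t)\big]\le0 .
\end{equation}

\subsubsection{The proof of Lemma~\ref{lem:deter}}
\begin{proof}
Measure the aggregator's payoff in units of $Z+S$. A theft in round $t$ then gives $\alpha d_t$. Any play that reaches round $t$ gives at least $-(1-\alpha)d_t$ and at most $\alpha d_t\ind\{\text{theft}\}$. His equilibrium payoff is at most $\alpha u$.

(a) Let him imitate the honest aggregator, except that he chooses fraud in round $t$. By Assumption~\ref{as:live}, the honest play reaches round $t$ and finalizes its block. With probability $1-h_t$ nobody verifies in that round. By Assumption~\ref{as:opt}(a), the fraud is then finalized too. Hence
\[
\alpha u\ge d_t\big[\alpha(1-h_t)-(1-\alpha)h_t\big]=d_t(\alpha-h_t).
\]
Together with $h_t\ge0$, this is the claim.

(b) Let him follow his equilibrium strategy, except that on $A$ he replaces the status drawn for round $t$ by fraud. Put $A'=A\setminus Q_t$. By Assumption~\ref{as:opt}(a), his payoff is unchanged on $A\cap Q_t$, and he steals in round $t$ on $A'\setminus X_t$. On $A\cap X_t$, which is contained in $A'$, he gets at least $-(1-\alpha)d_t$. The deviation is not profitable, so
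\[
d_t\big[\alpha\Prb_D(A')-\Prb_D(A\cap X_t)\big]\le\alpha d_t\,\Prb_D(A',\ \text{theft}).
\]
Rearranging gives the claim. \qed
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Lower bound.} Fix an equilibrium of a fraud-proof mechanism. For $0\le t\le N$ let
\[
z_t=\Prb_D(\text{blocks }1,\dots,t\text{ are finalized, and no theft ever occurs}).
\]
Since $d_t\le1$, we have $z_0\le1-u$. A verified lie ends the game by dismissal, so $e_t\le z_{t-1}-z_t$.

Let $A$ be the event that round $t$ is played with a true announcement. Then $\Prb_D(A\cap X_t)=v_t-e_t$. There are no bluffs, so a finalized block that is not a theft is true. The event defining $z_t$ is therefore contained in $A\setminus Q_t$, and Lemma~\ref{lem:deter}(b) gives $v_t-e_t\ge\alpha z_t$. Using $\alpha\beta=(1-\beta)\kappa$, we get
\begin{equation}\label{eq:step}
\beta v_t-e_t=\beta(v_t-e_t)-(1-\beta)e_t\ \ge\ (1-\beta)\big[(1+\kappa)z_t-z_{t-1}\big].
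\end{equation}
Lemma~\ref{lem:deter}(a) gives $\beta h_t\ge(1-\beta)\kappa g_t(u)$. Insert both bounds in (\ref{eq:budget}) with $M_t=(1+\kappa)^{t-1}$, and divide by $1-\beta$. The terms in $z_t$ telescope:
\[
\mu\kappa\sum_{t=1}^N(1+\kappa)^{t-1}g_t(u)+(1-\mu)\big[(1+\kappa)^Nz_N-z_0\big]\le0 .
\]
As $z_N\ge0$ and $z_0\le1-u$, the number $u$ satisfies (\ref{eq:main}). Hence $u\ge u^*$.

\smallskip
\emph{The mechanism.} Write $g_t=g_t(u^*)$, a nonincreasing sequence in $[0,1]$. Now define numbers $z_t$ by $z_N=0$ and
\begin{equation}\label{eq:rec}
z_{t-1}-z_t=\kappa\Big(z_t+\frac{\mu}{1-\mu}\,g_t\Big).
\end{equation}
Then $z_0=\frac{\mu\kappa}{1-\mu}\sum_t(1+\kappa)^{t-1}g_t\le1-u^*$ by (\ref{eq:main}).

In any round the mechanism may privately \emph{call} validator~1. She receives $W$ if she is called and verifies a fraud in that round. There are no other payments to validators. At the start, the aggregator privately reports $H$ or $D$, and the honest aggregator reports $H$.
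\begin{itemize}
\item After report $H$, the mechanism secretly draws $G\in\{0,\dots,N\}$ with $\Prb(G\ge t)=g_t$. In each round $t\le G$ it calls independently with probability $\alpha$. It makes no later calls.
\item After report $D$, it secretly draws one of three cases.
\begin{enumerate}
\item With probability $u^*$, it privately invites him to commit a fraud in round~1, and it never calls.
\item With probability $1-u^*-z_0$, it makes no call and dismisses him at the end of round~1 with no fine.
\item With probability $z_{j-1}-z_j$, for $j=1,\dots,N$, it selects round $j$. In each earlier round it calls independently with probability $\alpha$. At the start of round $j$ it privately invites a fraud. It then calls for sure, and dismisses him at the end of that round with no fine, whatever happens.
\end{enumerate}
\end{itemize}
In all remaining situations, a verified fraud leads to dismissal with the full fine, and any other block is finalized. This is a fraud-proof mechanism. Assumption~\ref{as:pot} holds with $V_i=0$, because at most one payment is ever made.

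Consider the following strategies. The dishonest aggregator reports $D$ and commits a fraud exactly when invited. Validator~1 verifies exactly when called, and the others never verify. A theft occurs only in case~1, in round~1, so $u=u^*$.

\smallskip
\emph{The aggregator's incentives.} Use units of $Z+S$. His strategy yields $\alpha u^*$. After report $H$ he learns nothing about $G$ or the calls. A first fraud in round $t$ then yields $d_t(\alpha-\alpha g_t)=\alpha\min\{d_t,u^*\}\le\alpha u^*$, and never committing one yields $0$.

After report $D$, case~1 gives at most $\alpha$ and case~2 gives $0$. In case~3, reaching round $j$ gives $0$. An earlier fraud in round $t$ is verified with probability $\alpha$, and yields $d_t[\alpha(1-\alpha)-(1-\alpha)\alpha]=0$. So no deviation is profitable.

\smallskip
\emph{The validators' incentives.} Against the aggregator's strategy, no validator can affect the calls, the statuses or the length of the game. Verifying without a call only costs $C$.

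If round $t$ is played, all earlier announcements were true. So the only relevant information of validator~1 is her sequence of past calls. Let $p$ be the probability of that sequence under independent calls of probability $\alpha$. The probability of this sequence followed by a call in round $t$ is
\[
p\,(1-\mu)(z_{t-1}-z_t)\ \text{ with a fraud},\qquad
p\,\alpha\big(\mu g_t+(1-\mu)z_t\big)\ \text{ without one}.
\]
By (\ref{eq:rec}), these are in the ratio $\kappa:\alpha=\beta:(1-\beta)$. Whenever she is called, verification thus has expected gain $\beta W-C=0$. Her strategy is optimal for every $\rho$. \qed
\end{proof}

\subsubsection{The proof of Lemma~\ref{lem:sum}}
\begin{proof}
For $\gamma=1$ the sum equals $N(1-u)$. Otherwise let $y=x+1/r\le N$. The function $s\mapsto\max\{0,1-ue^{rs}\}$ is nonincreasing and equals $g_t(u)$ at $s=t-1$. Hence
\[
x\ge\sum_{t=1}^Ng_t(u)\ge\int_0^y(1-ue^{rs})\,ds\ge x+\frac{1-ue^{ry}}{r}.
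\]
It follows that $u\ge e^{-ry}=\gamma^x/e$. \qed
\end{proof}

\subsubsection{The proof of Corollary~\ref{cor:disc}}
\begin{proof}
Let $G$ be as in the proof of Theorem~\ref{thm:main}. By (\ref{eq:main}),
\[
\E(1+\kappa)^G=1+\kappa\sum_{t=1}^N(1+\kappa)^{t-1}g_t(u^*)\le1/\mu .
\]
Jensen's inequality gives $\sum_tg_t(u^*)=\E G\le N^*$, and Lemma~\ref{lem:sum} gives the lower bound.

For the upper bound, let $k=\lfloor N^*\rfloor$ and $u=\gamma^k$. Then $g_t(u)=0$ for $t>k$, and $g_t(u)\le1-u$ for all $t$. The left side of (\ref{eq:main}) is at most $\mu((1+\kappa)^k-1)(1-u)\le(1-\mu)(1-u)$. \qed
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:public}}
\begin{proof}
This time let
\[
z_t=\Prb_D(\text{blocks }1,\dots,t\text{ are finalized},\ \phi>t,\ \text{no theft ever occurs}),
\]
so that $z_0=1-u$. Let $A$ be the event that round $t$ is played and $\phi\ge t$. The aggregator knows $A$ because the mechanism is public, and $\Prb_D(A,\ \text{no theft})=z_{t-1}$.

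Put $b_t=\Prb_D(A\cap Q_t)$ and $e'_t=\Prb_D(\phi=t,\ \text{theft})$, so that $\sum_te'_t=u'$. Lemma~\ref{lem:deter}(b) gives $v_t\ge\alpha(z_{t-1}-b_t)$. The disjoint events $A\cap Q_t$ and $\{\phi=t,\ \text{no theft}\}$ count toward $z_{t-1}$ but not toward $z_t$. Hence $b_t+e_t-e'_t\le z_{t-1}-z_t$, and
\[
\beta v_t-e_t\ \ge\ \alpha\beta z_{t-1}-b_t-e_t\ \ge\ z_t-(1-\alpha\beta)z_{t-1}-e'_t .
\]
Insert this bound and $h_t\ge\alpha(1-u)$ in (\ref{eq:budget}), with $M_t=(1-\alpha\beta)^{-t}$ for $t\ge1$. The terms in $z_t$ telescope, and $\alpha\beta\sum_{t=1}^NM_t=M_N-1$. We obtain
\[
\mu(M_N-1)(1-u)\le(1-\mu)(1-u+M_Nu').
\]
Rearranging and dividing by $M_N$ gives the first inequality. With $M_t=1$, inequality (\ref{eq:budget}) gives
\begin{equation}\label{eq:flat}
\mu\beta\sum_{t=1}^Nh_t\le(1-\mu)\sum_{t=1}^Ne_t\le1-\mu ,
\end{equation}
and $h_t\ge\alpha(1-u)$ gives the second.

If $N>N^*/(1-\beta)$, then $\alpha\beta N>\kappa N^*\ge\ln(1/\mu)$, so $\eta:=\mu-(1-\alpha\beta)^N$ is positive. The first inequality then forces $u=1$ if $u'=0$. In general $u'\le u$, so it gives $\eta\le(1-\mu+\eta)u\le u$. \qed
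\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:all}}
\begin{proof}
Let $\psi$ be the first round in which validator $i$ herself verifies a lie, or $\infty$. For $t\ge1$ let $M_t=(1-\beta)^{-1-k_t}$, where $k_t$ counts her verifications before round $t$. These weights are nondecreasing. She knows $M_{t-1}$, $M_t$ and whether $\psi\ge t$ when round $t$ starts. So Lemma~\ref{lem:pay} applies.

Let $K$ count her verifications in the rounds $t\le\psi$. Then
\[
\beta\sum_{t\le\psi}M_t\chi_{i,t}=\beta\sum_{j=1}^K(1-\beta)^{-j}=(1-\beta)^{-K}-1,
\]
and $M_\psi=(1-\beta)^{-K}$ if $\psi<\infty$. Since $Y_{i,\psi}\le W$, the lemma gives
\[
\E\big[(1-\beta)^{-K}\big]-1\le\E\big[(1-\beta)^{-K};\ \psi<\infty\big].
\]
That is, $\E[(1-\beta)^{-K};\ \psi=\infty]\le1$. For the honest type we have $\psi=\infty$ and $K=K_i$. Hence $\mu\,\E_H[(1-\beta)^{-K_i}]\le1$, and Jensen's inequality gives $\E_H[K_i]\le\tau$.

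By Lemma~\ref{lem:deter}(a), $\alpha\sum_tg_t(u)\le\sum_th_t\le\sum_i\E_H[K_i]\le n\tau$. Lemma~\ref{lem:sum} completes the proof. \qed
\end{proof}

\subsubsection{The proof of Proposition~\ref{prop:secret}}
\begin{proof}
Let $k=\lfloor\tau\rfloor$. The validators serve consecutive shifts of $k$ rounds until round $N$. The validator on duty privately receives $W$ for each lie she verifies, and nobody else is paid. A verified fraud leads to dismissal with the full fine, and every other block is finalized. For $\rho=0$, Assumption~\ref{as:pot} holds with $V_i=0$.

Let $\lambda$ be the law of a random subset of $\{1,\dots,k\}$ that contains each element independently with probability $\beta$. The empty set has probability $(1-\beta)^k\ge\mu$. So $\lambda$ is a mixture of the empty set, with weight $\mu$, and some law $\lambda'$, with weight $1-\mu$.

The dishonest aggregator never commits a fraud. For each shift he independently draws his set of bluffing rounds from $\lambda'$. Validators verify exactly when on duty.

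A fraud would surely be caught, so the aggregator cannot improve on his payoff $0$. The game never ends early, so a validator starts her shift with the prior $\mu$. The lies in her shift therefore have law $\lambda$. Whatever she has seen, the next announcement is a lie with probability $\beta$, and verifying is optimal. Off duty it is unpaid. This is an equilibrium without theft. \qed
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:corrupt}}
\begin{proof}
(a) Let $x_t=(1+\kappa)^{-t}$, so that $\mu_t\le x_t<x_{t-1}$. Use the calls and payments from the proof of Theorem~\ref{thm:main}. The aggregator may confess privately at the start of any round. If he has confessed by round $t$, then with probability $(x_{t-1}-x_t)/(x_{t-1}-\mu_t)$ the mechanism invites a fraud, calls for sure, and dismisses him with no fine. In every other case it calls independently with probability $\alpha$, dismisses with the full fine after a verified fraud, and otherwise finalizes the block.

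Let the aggregator confess as soon as he is dishonest and commit a fraud exactly when invited. Let validator~1 verify exactly when called. As before, every strategy of the aggregator yields $0$.

By induction, round $t$ is played with probability $x_{t-1}$. Of this, $x_{t-1}-\mu_t$ belongs to aggregators who have confessed, so a fraud is invited with probability $x_{t-1}-x_t$. Given that round $t$ is played, the past calls are independent of the type. After a call, the odds of a fraud are therefore $(x_{t-1}-x_t):\alpha x_t=\beta:(1-\beta)$. This is an equilibrium without theft.

\smallskip
(b) Put $\mu_0=1$. The aggregator is first dishonest in round $s$ with probability $\nu_s=\mu_{s-1}-\mu_s>0$. Conditional on this, he reaches round $s$ surely. Let $u_s$ be his probability of theft, and define $v^s_t$, $e^s_t$ and $z^s_t$ as in the lower bound of Theorem~\ref{thm:main}, so that $z^s_{s-1}=1-u_s$. Let $h_t$ be the probability of $X_t$ given that he is still honest in round $t$.

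The proof of Lemma~\ref{lem:deter} applies to each $s$ and each round $t\ge s$. So (\ref{eq:step}) holds for each $s$ and $t\ge s$. Also $h_t\ge\alpha\bar g_t$, where $\bar g_t=\max_{s\le t}(1-u_s)$. Lemma~\ref{lem:pay} is unchanged, and (\ref{eq:budget}) becomes
\[
\sum_{t=1}^N(1+\kappa)^{t-1}\Big[\mu_t\beta h_t+\sum_{s\le t}\nu_s(\beta v^s_t-e^s_t)\Big]\le0 .
\]
For fixed $s$, telescoping (\ref{eq:step}) gives
\[
\sum_{t\ge s}(1+\kappa)^{t-1}(\beta v^s_t-e^s_t)\ge-(1-\beta)(1+\kappa)^{s-1}(1-u_s).
\]
Put $m_t=\mu_t(1+\kappa)^t$ and $\bar g_0=0$. Using $1-u_s\le\bar g_s$ and then summing by parts, we obtain
\begin{align*}
0&\ge\sum_{t=1}^N(1+\kappa)^{t-1}(\kappa\mu_t-\nu_t)\bar g_t=\sum_{t=1}^N(m_t-m_{t-1})\bar g_t\\
&=\sum_{t=1}^N(\bar g_t-\bar g_{t-1})(m_N-m_{t-1}).
\end{align*}
The hypotheses say that $m_1<\dots<m_N$ and $m_N>1=m_0$. The sequence $\bar g_t$ is nondecreasing, so each of its increments must vanish. Thus $u_s=1$ for every $s$. \qed
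\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:prior}}
\begin{proof}
Write $\Lambda=\sum_{t=1}^Nd_t$, so that $\bar C/W=\beta\Lambda$.

(a) Let $k=\lceil\tau\rceil$. If $N<k$, the loss is zero by Theorem~\ref{thm:plain}. Otherwise that theorem gives $u\le d_k$. From $\mu\ge(1-\beta)^k$ we get $1-\mu\le k\beta$. Since $kd_k\le\Lambda$, it follows that $\Loss\le k\beta d_kZ\le\beta\Lambda Z$.

(b) We have $\mu\beta\sum_td_th_t\le1-\mu$. For a public mechanism this follows from (\ref{eq:flat}), whose derivation does not use $\gamma=1$. For $\rho\ge\gamma$ it follows from case (ii) of (\ref{eq:budget}), because $d_t\le\rho^{t-1}\le1$. As $\mu\ge1/2$ and $1-\mu\le\beta\Lambda/20$, we get $\sum_td_th_t\le\Lambda/10$.

Let $k$ be the number of rounds with $d_t\ge1/2$. Then $\sum_{t\le k}d_t\ge\Lambda/2$. This is clear if $k=N$. Otherwise $\gamma^k<1/2$, and the sum is $(1-\gamma^k)/(1-\gamma)\ge\Lambda/2$.

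If $u\le1/4$, Lemma~\ref{lem:deter}(a) gives $d_th_t\ge\alpha(d_t-u)\ge d_t/4$ for all $t\le k$. Then $\sum_td_th_t\ge\Lambda/8$, a contradiction. Hence $u>1/4$ and $\Loss\ge(1-\mu)Z/4$, which is the claim. \qed
\end{proof}

\end{document}
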